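# No Outer Optimizer Rescues Local SGD: Round Lower Bounds for DiLoCo and PALSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

DiLoCo and Pseudo-Asynchronous Local SGD (PALSGD) seek longer synchronization intervals through an outer optimizer and, in PALSGD, a random pull toward the last global model. We study how far these mechanisms can go when the inner optimizer is SGD with a constant step size. Our setting is favorable: the data are i.i.d., every sample loss is smooth and strongly convex with condition number $\kappa$, and the noise is additive.

We prove that DiLoCo with any outer optimizer whose iterates are polynomially bounded needs $\tilde\Omega(\sqrt\kappa)$ rounds to improve on a single worker by more than logarithmic factors. This is tight, since accelerated minibatch SGD attains linear speedup in that many rounds. The same bound holds for PALSGD with Nesterov's outer momentum, and $\tilde\Omega(\kappa^{1/5})$ holds for PALSGD with any suitably bounded outer optimizer. The proof constructs a convex loss on which gradient noise makes each worker play a zero-sum game.

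## 1 Introduction

Data-parallel training becomes cheaper when workers synchronize less often. Local SGD (Stich, 2018) averages the workers' models once every $H$ steps. DiLoCo (Douillard et al., 2023) passes this average through an outer optimizer. PALSGD (Naganuma et al., 2025) adds pseudo-synchronization, in which a worker occasionally moves toward its stored copy of the global model.

The central question for these methods is how few rounds they need in order to benefit from many workers. Naganuma et al. analyze plain averaging and leave richer optimizers open. The general lower bound of Woodworth et al. (2021) does not answer the question, because its stochastic gradients are not gradients of smooth sample losses. The distinction matters: with smooth sample losses, a method that differentiates each sample twice needs a number of rounds that depends only on the number of workers (Dahan et al., 2026).

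We show that no outer optimizer reproduces this gain. The paper makes three contributions.

- **A tight bound for DiLoCo.** With any polynomially bounded outer optimizer, including adaptive and randomized ones, a speedup beyond logarithmic factors requires $\tilde\Omega(\sqrt\kappa)$ rounds (Section 6).
- **Bounds for pseudo-synchronization.** The same barrier holds for PALSGD with linear outer optimizers of constant gain, at every mixing strength. A weaker polynomial barrier holds for general outer optimizers (Section 6).
- **A new obstruction.** We turn additive noise on a convex loss into a skew-symmetric interaction that stops workers from discovering new directions (Section 5).

## 2 Background

Consider $K$ workers, $R$ rounds and $H$ steps per round, on an $L$-smooth, $\mu$-strongly convex problem with gradient variance $\sigma^2$. Write $\kappa=L/\mu$. The statistical error of one worker is $\sigma^2/(\mu HR)$. *Linear speedup* means dividing this error by $K$.

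Local SGD attains linear speedup in $\tilde O(\kappa K)$ rounds (Khaled et al., 2020). Accelerated minibatch SGD takes no local steps and needs $\tilde O(\sqrt\kappa)$ rounds (Ghadimi and Lan, 2013). To gain anything in the worst case, local steps must therefore beat $\sqrt\kappa$.

## 3 Preliminaries

We minimize $F(X)=\mathbb E_\xi f(X,\xi)$. Its minimizer is $X^*$ and its minimum is $F^*$.

### 3.1 The Algorithm Family

**Algorithm 1.** Set $y_1=0$. For $r=1,\dots,R$:

1. Each worker starts at $X=y_r$ and independently takes $H$ steps. With probability $p$, a step is a *pull*, $X\leftarrow X-\beta(X-y_r)$. Otherwise it is $X\leftarrow X-\eta\nabla f(X,\xi)$ with a fresh sample $\xi$.
2. The server receives the average $\bar X_r$ of the final models.
3. The outer optimizer chooses $y_{r+1}$.

The output is $y_{R+1}$.

This is PALSGD with inner SGD. The case $p=0$ is DiLoCo with inner SGD, and it includes Local SGD, SlowMo (Wang et al., 2020) and FedOpt (Reddi et al., 2021) with that inner optimizer.

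We allow any $p\in[0,1/2]$ and $\beta\in(0,1]$. We assume $0<\eta L\le1$ if $p=0$, and $0<\eta L\le p$ otherwise. This covers the range analyzed by Naganuma et al., where $\eta L=O(p/H)$.

### 3.2 Outer Optimizers

An outer optimizer is any rule, possibly randomized and specified in every dimension, that maps the averages received so far to $y_{r+1}$. We consider two classes.

- It is **$\rho$-bounded** if $\|y_r\|\le\rho$ for all $r$. Nothing else is required.
- It is **linear with gain $B$** if $y_{r+1}=\sum_{j\le r}\alpha_{rj}\bar X_j$ with $\sum_j|\alpha_{rj}|\le B$. The coefficients may depend on the history.

For example, Nesterov's update $y_{r+1}=\bar X_r+b_r(\bar X_r-\bar X_{r-1})$ has gain $3$ for every momentum schedule $b_r\in[0,1]$.

## 4 Related Work

### 4.1 Local SGD and Outer Optimizers

Glasgow et al. (2022) give sharp lower bounds for Local SGD with plain averaging. Khaled et al. (2025) prove faster rates with outer Nesterov momentum. For convex objectives with $\|X^*\|\le D$, their bound contains the geometric mean of $LD^2/R^2$ and $\sigma D/\sqrt{HR}$. Our Corollary 1 shows that where these two quantities meet, no change of outer optimizer improves that term beyond logarithms.

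### 4.2 Lower Bounds for Intermittent Communication

The closest result is that of Woodworth et al. (2021). They prove that the better of minibatch and single-worker accelerated SGD is optimal for a general bounded-variance oracle. Their Section 5.2 asks whether this persists for smooth convex sample losses. Novoselov et al. (2026) study that model under interpolation. Their lower bound holds for all algorithms but vanishes as $H$ grows.

Our bound is specific to Algorithm 1. For DiLoCo it recovers the full communication barrier of Woodworth et al., up to logarithms, for every $H$.

### 4.3 Non-Conservative Dynamics

Charles and Rush (2022) show that federated averaging updates need not form a gradient field. Anisotropic noise is known to create circulation, both in the Brownian gyrator (Filliger and Reimann, 2007) and in SGD (Chaudhari and Soatto, 2018). Our construction uses such circulation. It also borrows Nemirovski's (1994) maximum of coordinates, the binary-tree factorization of triangular matrices (as in Dwork et al., 2010), and the random-rotation argument (as in Woodworth and Srebro, 2016).

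## 5 Proposed Construction

### 5.1 A Game Driven by Noise

We start from $\max_{j\le N}(-\delta x_j-\gamma j)$. One gradient of this function reveals one new coordinate. Many local steps normally reveal many coordinates, because descending on one piece exposes the next.

To prevent this, we couple the pieces to fast auxiliary variables $u$ and $z$, and inject noise into $u$. Suppose the pieces are active with weights $\pi$. The resulting fluctuations change the score of piece $j$ by approximately
$$-m\sum_k\operatorname{sign}(j-k)\operatorname{lev}(j,k)\,\pi_k,$$
where $m>0$ and $\operatorname{lev}$ is a symmetric weight. The interaction is skew-symmetric, so $\pi$ is close to an equilibrium of a zero-sum game. In this game an active piece suppresses all later pieces, and the worker remains stuck on the first few unexplored ones.

### 5.2 A Clock That Averaging Erases

An abrupt start of the game could expose many pieces. A third variable $w$ therefore accumulates noise slowly and raises $m$ gradually during the round.

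The server must not be able to advance this clock. We use sparse noise, so that one worker's $w$ consists of tall spikes. An average of $K$ workers has $K$ times as many spikes. Scaled to the same norm, each of them is shorter by a factor of order $\sqrt K$. The clock ignores short spikes, so it reads zero on every broadcast model.

## 6 Theoretical Results

We use the assumptions of Naganuma et al. The proofs are in Appendix A.

**Assumption 1 (Smoothness).** Every $f(\cdot,\xi)$ is $L$-smooth.

**Assumption 2 (Strong convexity).** Every $f(\cdot,\xi)$ is $\mu$-strongly convex.

**Assumption 3 (Identical data).** All samples on all workers are i.i.d.

**Assumption 4 (Variance at the optimum).** $\mathbb E\|\nabla f(X^*,\xi)\|^2\le\sigma^2$.

**Theorem 1 (Round lower bound, informal).** *Let $D=\sigma/(\mu\sqrt{HR})$ and $B\ge1$. Suppose that, up to factors polylogarithmic in $KHRB$, one of the following holds:*

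- *(a) $p=0$, the outer optimizer is $BD$-bounded or linear with gain $B$, and $R\le\sqrt\kappa$;*
- *(b) the outer optimizer is linear with gain $B$, and $R\le\sqrt{\kappa/B}$;*
- *(c) the outer optimizer is $BD$-bounded, and $R\le(\kappa/B^2)^{1/5}$.*

*Then some problem satisfying Assumptions 1–4 with $\|X^*\|\le D$ forces*
$$\mathbb E F(y_{R+1})-F^*\ge\tilde\Omega\Big(\frac{\sigma^2}{\mu HR}\Big).$$

This is the error of one worker. In case (a), $B$ enters only through logarithms. Taking $\mu$ small gives the convex version.

**Corollary 1.** *For any $L,\sigma,D>0$ and any method covered by case (a), some problem with convex $L$-smooth sample losses, variance at most $\sigma^2$ and $\|X^*\|\le D$ forces error*
$$\tilde\Omega\Big(\min\Big\{\frac{LD^2}{R^2},\ \frac{\sigma D}{\sqrt{HR}}\Big\}\Big).$$
*For methods covered by case (b), the same holds with $L/B$ in place of $L$.*

The threshold $\sqrt\kappa$ is tight for problems with uniformly bounded variance, which include our instances. When $p=0$ and $\eta\to0$, the vector $(y_r-\bar X_r)/(\eta H)$ becomes a minibatch gradient. The outer optimizer can then run accelerated minibatch SGD and attain linear speedup in $\tilde O(\sqrt\kappa)$ rounds.

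## 7 Discussion and Conclusion

**Summary of Contributions**

With inner SGD, DiLoCo needs $\tilde\Theta(\sqrt\kappa)$ rounds to obtain a speedup in the worst case, even with the best outer optimizer. Pseudo-synchronization does not change this for linear outer optimizers of constant gain. Any worst-case advantage of these methods over the two baselines must rest on further assumptions or on a different inner optimizer.

**Limitations and Future Work**

First, the inner optimizer is SGD with a constant step size. Step-size schedules, AdamW and algorithms outside this family are not covered.

Second, we do not know whether the exponent $1/5$ in case (c), or the dependence on $B$ in case (b), is tight.

Third, the instances are high-dimensional and the logarithmic factors are large. The results describe asymptotic worst-case behavior.

# Appendix A: Missing Proofs

## A.1 Main Result

**Theorem 2 (Round lower bound).** *There are universal constants $C_0,K_0$ with the following property. Fix $L\ge\mu>0$, $\sigma>0$, $B\ge1$, and any instance of Algorithm 1 with $K\ge K_0$. Put*
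$$\ell=\lceil C_0\log(2KHRB)\rceil,\qquad D=\frac{\sigma}{\mu\sqrt{HR}}.$$
*Suppose one of the following holds:*

- *(a) $p=0$, the outer optimizer is $BD$-bounded or linear with gain $B$, and $\kappa\ge\ell^{70}R^2$;*
- *(b) the outer optimizer is linear with gain $B$, and $\kappa\ge\ell^{70}BR^2$;*
- *(c) the outer optimizer is $BD$-bounded, and $\kappa\ge\ell^{140}B^2R^5$.*

*Then there is a finite-dimensional problem with additive noise that satisfies Assumptions 1–4 and $\|X^*\|\le D$, and on which*
$$\mathbb E F(y_{R+1})-F^*\ge\frac{\sigma^2}{\ell^{18}\mu HR}.$$

For $K<K_0$, even linear speedup is only a constant factor.

Section A.2 defines the instance, and Section A.3 states five lemmas. Section A.4 deduces the theorem from them. Section A.5 proves the lemmas.

## A.2 Basic Definitions

The letter $C$ and the notation $O(\cdot)$ denote universal constants that do not depend on $C_0$ or $K_0$. We take $C_0$ large, so that $\ell$ exceeds each such constant. Matrix norms are Frobenius norms.

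Lowering $L$ preserves the step-size conditions. We may therefore assume that $\kappa$ equals its threshold. Then $2B\kappa\le e^{\ell/2}$.

**Units.** Let $N$ be the power of two in $(\ell R,2\ell R]$. Set
$$\Omega=\frac L{\ell^4},\qquad h=\eta\Omega,\qquad \bar\mu=\frac\mu\Omega,\qquad T=\min\Big\{hH,\frac h{p\beta},\frac1{\bar\mu}\Big\},$$
$$T_0=\frac1{\ell^2\bar\mu N^2},\qquad \delta^2=\frac1{\ell^{16}T},\qquad \gamma=\frac{\delta^2}{8\bar\mu N^2},\qquad b^2=\frac{\sigma^2T}{4H\Omega^2}.$$
We have $h\le\ell^{-4}$ and $T_0\ge\kappa/(4\ell^8R^2)$. If $p>0$, then also $h\le p$.

We will define a $\bar\mu$-strongly convex, $\ell^4$-smooth function $\mathsf F$ and a centered random vector $\xi$ with $\|\xi\|\le2$. The sample loss is
$$f(X,\xi)=\Omega b^2\,\mathsf F(X/b)-\frac{b\sqrt h}{\eta}\langle\xi,X\rangle.$$
Its gradient variance is at most $\sigma^2T/(hH)\le\sigma^2$, so Assumptions 1–4 hold. From now on we measure $X$ in units of $b$. A gradient step then reads
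$$X\leftarrow X-h\nabla\mathsf F(X)+\sqrt h\,\xi.$$

Let $n$ be a large dimension. No other parameter depends on it. For $x\in\mathbb R^n$ and $j\le N$, put $a_j(x)=-\delta x_j-\gamma j$. The variable $\pi$ ranges over the probability simplex in $\mathbb R^N$.

**The short case, $T\le T_0$.** Take $X=x$, $\xi=0$ and
$$\mathsf F(x)=\tfrac{\bar\mu}2\|x\|^2+\max_\pi\big\{\langle\pi,a(x)\rangle-\tfrac\gamma8\|\pi\|^2\big\}.$$

**The long case, $T>T_0$.** Let $G=1$ in case (a), $G=11B$ in case (b), and $G=8B\ell^4R^{3/2}\sqrt{T_0}$ in case (c). In each case $T_0\ge\ell^{60}G$. Set
$$\lambda=\frac{\ell^2G}T,\quad \iota=\sqrt{\lambda h},\quad \tau=\ell^{-3},\quad \varepsilon=\ell^{-7},\quad \nu=\varepsilon^2\tau,\quad \zeta=\ell^7\lambda,\quad \varrho_*^2=\ell^6\zeta.$$
Substitution gives
$$e^{-\ell/2}\le\ell^2\bar\mu\le\lambda\le\ell^{-58},\qquad \gamma\ge\ell^{43}\lambda,\qquad \delta\le\varepsilon\varrho_*.\tag{1}$$

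The variables are $X=(x,w,u,z)$, with $w\in\mathbb R^n$, $u\in\mathbb R^{3\times n}$ and $z\in\mathbb R^{(N-1)\times n}$. Write $\mathsf w=\sqrt\lambda\,w$ and $|X|_{\rm aux}=\|(\mathsf w,u,z)\|$. The noise is
$$\xi=\pm(0,\ e_J,\ \mathbf 1e_J^\top,\ 0),$$
with a uniform sign and a uniform index $J\in\{1,\dots,n\}$. We say that $\xi$ *hits* $J$.

*Labels.* View $1,\dots,N$ as the leaves of a complete binary tree. Let $\operatorname{lev}(j,k)$ be the height of the lowest common ancestor of $j$ and $k$, with leaves at height zero. Define the row vectors
$$v_{\rm L}=(1,-2,0),\qquad v_{\rm R}=60(-1,0,3).$$
The matrix $V_j\in\mathbb R^{(N-1)\times3}$ has one row for each internal node. For a node of height $g$, this row is $\sqrt g\,v_{\rm L}$ or $\sqrt g\,v_{\rm R}$ if $j$ lies in its left or right subtree, respectively. Otherwise the row is zero.

Put $V_\pi=\sum_j\pi_jV_j$. Then $\|V_\pi\|\le C\ell$. The rows of height one show that $\|\pi-\pi'\|\le C\|V_\pi-V_{\pi'}\|$.

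*Clock and coupling.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $16$ and $0$ from $25$ on. Write $[v]=\chi(\|v\|^2)v$. Define
$$S=\chi(\|\mathsf w\|^2)\sum_k(|\mathsf w_k|-\iota/2)_+^2,\qquad \varrho=\sqrt{\varrho_*^2+S},\qquad \Psi=\varrho^2[z/\varrho][u]^\top.$$

*Objective.* With $A=\operatorname{diag}(1,2,3)$, let
$$Q=\tfrac12\|\mathsf w\|^2+\tfrac1{2\lambda}(\|\mathsf w\|-2)_+^2+\tfrac12\operatorname{tr}(u^\top Au)+\tfrac\tau2\|z\|^2,$$
$$\mathsf F(X)=\tfrac{\bar\mu}2\|x\|^2+Q+\max_\pi\Big\{\langle\pi,a(x)\rangle+\varepsilon\langle V_\pi,\Psi\rangle-\tfrac{\nu\varrho^2}2\|V_\pi\|^2\Big\}.$$

In both cases the maximizer $\pi$ is unique. Call $j$ *active* if $\pi_j>0$. The *score* of $j$ is the partial derivative in $\pi_j$ of the expression being maximized. Every active index has maximal score.

We need one sensitivity bound. Suppose $\pi$ maximizes $\langle\pi,a\rangle+\langle V_\pi,E\rangle-\frac q2\|V_\pi\|^2$, and $\pi'$ does so for $(a',E',q')$. Adding the two optimality conditions gives
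$$q\|V_\pi-V_{\pi'}\|\le C\|a-a'\|+\|E-E'\|+C\ell|q-q'|.\tag{2}$$

**One worker's trajectory.** Fix a round with broadcast $y$. Number the worker's gradient steps $t=0,1,\dots$, and call $ht$ the *time*. Let $1-\theta_t$ be the product of the factors $1-\beta$ over the pulls that directly follow step $t$. Then $X_0=y$ and
$$X_{t+1}=(1-\theta_t)\big(X_t-h\nabla\mathsf F(X_t)+\sqrt h\,\xi_t\big)+\theta_ty.$$
A subscript $t$ denotes evaluation at $X_t$.

**The good event.** We require the following for all workers and rounds.

- No index is hit twice during the entire run.
- In the long case, each worker takes at least $H/4$ gradient steps per round.
- If $p>0$, every run of consecutive gradient steps has length at most $\ell/p$.
- If $p>0$, any $\lceil1/h\rceil$ successive gradient steps are followed by at most $3\ell p/h$ pulls in total.

The first condition fails with probability at most $(KHR)^2/n$. Each instance of the others fails with probability at most $e^{-\ell}$. For the second, use $H\ge T\ge\ell^{60}$. For the last, the number $g$ of pulls after a step is dominated by a geometric variable with $\mathbb Ee^{g/2}\le1+4p$; apply Chernoff's bound and $h\le p$. So the good event has probability at least $0.9$, and we assume it below.

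In the long case, over any $\lceil1/h\rceil$ successive indices,
$$\sum\theta_t\le\frac{3\ell p\beta}h\le\frac{3\lambda}{\ell G}.\tag{3}$$
Hence, in a recursion with contraction factor $1-h\rho$ and $\rho\le1$, inputs of size $G\theta_t$ contribute at most $C\lambda/(\ell\rho)$ in total.

In both cases, unrolling the recursion for $x$ gives
$$x_t=\psi_ty_x+x'_t,\qquad x'_t=\delta\sum_{s<t}h\,\omega_{st}\pi_s,\qquad \omega_{st}=(1-h\bar\mu)^{t-1-s}\prod_{s'=s}^{t-1}(1-\theta_{s'}).\tag{4}$$
Here $\psi_0=1$ and $\psi_{t+1}=(1-\theta_t)(1-h\bar\mu)\psi_t+\theta_t$. The bound on run lengths yields
$$\sum_{s<t}h\,\omega_{st}\le\min\Big\{hH,\frac{\ell h}{p\beta},\frac1{\bar\mu}\Big\}\le\ell T.\tag{5}$$

Finally, define
$$u_t^\circ=\sqrt h\sum_{s<t}(I-hA)^{t-1-s}(\pm\mathbf 1e_{J_s}^\top),$$
using the signs and indices of the worker's samples. The indices are distinct, so $\|u_t^\circ\|\le1$.

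**Admissible broadcasts.** We call $y$ *$i$-admissible* if the following hold. Only (A1) is required in the short case.

- **(A1)** $\delta|(y_x)_j|\le\gamma/16$ for $i<j\le N$.
- **(A2)** $\|y_{\mathsf w}\|_\infty\le\frac\iota{20}\|y_{\mathsf w}\|$.
- **(A3)** The restriction of $y_{\mathsf w}$ to the indices hit in this round has norm at most $\iota/100$.
- **(A4)** $|y|_{\rm aux}\le e^\ell$, and $|y|_{\rm aux}\le G$ if $p>0$.

## A.3 Main Technical Lemmas

**Lemma 1 (The instance).** *$\mathsf F$ is $\bar\mu$-strongly convex and $\ell^4$-smooth, and $\mathsf F(0)-\mathsf F^*\le6\gamma N$. If $\delta|x_N|\le\gamma/16$, then $\mathsf F(X)-\mathsf F^*\ge2\gamma N$.*

The remaining lemmas assume an $i$-admissible broadcast. Lemmas 2–4 concern the long case.

**Lemma 2 (The clock).**

1. *For all $t$, $\ C^{-1}\min\{1,\lambda(1+ht)\}\le\varrho_t^2\le\varrho_*^2+\lambda ht$.*
2. *If $\ell^2\le hs\le ht$, then $|\varrho_t^2-\varrho_s^2|\le C\lambda(1+h(t-s))$.*
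3. *If $ht\ge\ell^5$, then $\|\mathsf w_t\|\le3$, $\|u_t-u_t^\circ\|\le C\ell^{-6}$ and $\|z_t\|\le\varrho_t$.*
4. *The average $\bar X$ satisfies $|\bar X|_{\rm aux}\le11$. Its $\mathsf w$-block is a multiple of $y_{\mathsf w}$ plus a nonzero vector $\phi$. This vector is supported on the indices hit in this round, and $\|\phi\|_\infty\le\frac\iota{50}\|\phi\|$.*

After a short start-up period, the active weights change slowly.

**Lemma 3 (Slow variation).** *If $ht\ge2\ell^5$ and $0\le hk\le\ell^5$, then $\varrho_t^2\|V_{\pi_{t+k}}-V_{\pi_t}\|\le C\zeta/\nu^2$.*

This lets us compute the scores. Put $m_t=\varepsilon^2\varrho_t^2$.

**Lemma 4 (The game).** *If $ht\ge3\ell^5$, there is a $3\times3$ matrix $M_t$ such that $P_{jk}=\langle V_j,V_kM_t\rangle$ satisfies*
$$|P_{jk}-\operatorname{sign}(j-k)\operatorname{lev}(j,k)|\le\tfrac14,$$
*and the score of every $j$ is within $\gamma/16$ of $a_j(x_t)-m_t(P\pi_t)_j$.*

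The game limits progress, however long the round is.

**Lemma 5 (Progress).** *In both cases, if $i+\ell<N$, then no index above $i+\ell$ is active at any gradient step. Thus the $x$-block of $\bar X$ lies in $\operatorname{span}(y_x,e_1,\dots,e_{i+\ell})$.*

## A.4 Proof of Theorem 2

We show by induction that $y_r$ is $\ell(r-1)$-admissible for every $r\le R+1$. Let $\phi_r$ be the vector from Lemma 2(4) in round $r$. These vectors have disjoint supports.

**Linear outer optimizers.** By Lemmas 2 and 5, the $x$-block of $y_{r+1}$ lies in $\operatorname{span}(e_1,\dots,e_{\ell r})$. Its $\mathsf w$-block lies in $\operatorname{span}(\phi_1,\dots,\phi_r)$. This gives (A1) and (A3), and disjointness of the supports gives (A2). Since $|y_{r+1}|_{\rm aux}\le11B$, (A4) holds as well.

**Bounded outer optimizers.** In our units, $\|y_r\|\le2B/(\bar\mu\sqrt{RT})$. In the long case this is at most $e^\ell$, and in case (c) it is at most $G$. So (A4) holds.

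Rotate the $x$-block and the $w$-block of the instance by independent uniformly random rotations of $\mathbb R^n$. The workers' updates commute with these rotations, so the lemmas apply in unrotated coordinates. Fix the samples, the pulls and the server's random seed.

After round $r$, call $e_1,\dots,e_{\ell r}$ the *revealed vectors* of the $x$-block, and $\phi_1,\dots,\phi_r$ those of the $w$-block. Everything the server has received is determined by the unrotated earlier broadcasts and the rotated images of the revealed vectors. Given these data, each rotation is uniform among the rotations consistent with them.

Each unrotated block of $y_{r+1}$ therefore lies in the span of the revealed vectors, the earlier broadcasts, and one *new* unit vector. The new vector is uniform on the sphere orthogonal to the others. With probability tending to one as $n\to\infty$, all new vectors have sup-norm at most $n^{-1/3}$.

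The revealed vectors have disjoint supports of size at most $KH$. So, in each block, the Gram matrix of the new vectors and the normalized revealed vectors tends to the identity. For large $n$, the block is a combination of these vectors with coefficients at most twice its norm.

Outside the revealed supports, its coordinates are thus at most $2(R+1)n^{-1/3}\|y_{r+1}\|$. This gives (A1) and (A3). Moreover,
$$\|y_{\mathsf w}\|_\infty\le2\big(\iota/50+(R+1)n^{-1/3}\big)\|y_{\mathsf w}\|,$$
which gives (A2).

**Conclusion.** In either class, with probability at least $1/2$ the output satisfies (A1) with $i=\ell R<N$. By Lemma 1, the expected error in the original units is at least
$$\Omega b^2\gamma N=\frac{\sigma^2}{32\ell^{16}\mu HN}\ge\frac{\sigma^2}{\ell^{18}\mu HR}.$$
If rotations were used, some fixed choice of them attains this bound. Strong convexity and Lemma 1 give $\|X^*\|^2\le12\Omega b^2\gamma N/\mu\le D^2$. ∎

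**Proof of Corollary 1.** Apply Theorem 2 with
$$\mu=\min\Big\{\frac L{\ell^{70}R^2},\frac\sigma{D\sqrt{HR}}\Big\}$$
and noise level $\mu D\sqrt{HR}\le\sigma$. The error is at least $\mu D^2/\ell^{18}$. In case (b), divide the first entry of the minimum by $B$. ∎

## A.5 Proof of Main Technical Lemmas

### A.5.1 Proof of Lemma 1

Write $\mathsf F=\max_\pi\mathsf F_\pi$. In the short case, strong convexity is clear. The smoothness constant is at most $\bar\mu+4\delta^2/\gamma=\bar\mu(1+32N^2)\le1$.

In the long case, take derivatives in $(\mathsf w,u,z)$, with second derivatives understood almost everywhere. The sum in $S$ is the squared distance from $\mathsf w$ to a cube. Hence $0\le S\le25$ and $\nabla S$ is $C$-Lipschitz. It follows that $\|\nabla S\|^2\le CS$, so $\|\nabla\varrho\|\le C$ and the second derivative of $\varrho$ has operator norm at most $C/\varrho$.

The map $(\varrho,z)\mapsto\varrho^2[z/\varrho]$ is homogeneous of degree two and vanishes for $\|z\|\ge5\varrho$. With operator norms for derivatives, the chain rule gives
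$$\|\Psi\|\le C\varrho^2,\qquad\|D\Psi\|\le C\varrho,\qquad\|D^2\Psi\|\le C.\tag{6}$$
The same bounds hold when $\Psi$ is viewed as a function of $(\varrho,u,z)$.

So the gradient of $\varepsilon\langle V_\pi,\Psi\rangle-\frac\nu2\varrho^2\|V_\pi\|^2$ is Lipschitz with constant $C\varepsilon\ell\le\tau/2$. Since $Q$ is $\tau$-strongly convex, every $\mathsf F_\pi$ is $\tau/2$-strongly convex in $(\mathsf w,u,z)$. In fact $Q$ has modulus one in $\mathsf w$, so the moduli in the original variables are at least $\bar\mu$ for $x$, $\lambda/2$ for $w$, and $\tau/2$ for $(u,z)$. These moduli pass to the maximum, and all are at least $\bar\mu$.

By (1), (2) and (6), the map $X\mapsto V_\pi$ has local Lipschitz constant at most $C\varepsilon/(\nu\varrho)$. Also $\|\nabla\mathsf F_\pi-\nabla\mathsf F_{\pi'}\|\le C\varepsilon\varrho\|V_\pi-V_{\pi'}\|$, and each $\mathsf F_\pi$ is $C$-smooth in $X$. Danskin's theorem shows that $\mathsf F$ is smooth with constant $C+C\varepsilon^2/\nu\le\ell^4$.

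For fixed $\pi$, the auxiliary part of $\mathsf F_\pi$ is convex with zero gradient at the origin. Its value there is at least $-\varrho_*^2\ge-\gamma/2$. Thus, in both cases,
$$\mathsf F(X)\ge\tfrac{\bar\mu}2\|x\|^2+\langle\pi,a(x)\rangle-\gamma/2\quad\text{for every }\pi.$$
Uniform $\pi$ gives $\mathsf F^*\ge-6\gamma N$, while $\mathsf F(0)\le0$. If $\delta|x_N|\le\gamma/16$, then $\pi=e_N$ gives $\mathsf F(X)\ge-\gamma(N+1)$. Finally, set $x_j=\delta/(\bar\mu N)$ for $j\le N$ and all other coordinates to zero. This gives $\mathsf F^*\le-4\gamma N$. ∎

### A.5.2 Proof of Lemma 2

**Only this worker's hits count.** By (6), the derivative of the maximum with respect to $\varrho^2$ is $O(\varepsilon\ell)$. Also $|\partial S/\partial\mathsf w_k|\le C|\mathsf w_k|$. So, before noise is added, a gradient step multiplies $\mathsf w_k$ by
$$1-h\lambda_k-h(1-2/\|\mathsf w\|)_+,\qquad\lambda_k\in[0.9\lambda,1.1\lambda].\tag{7}$$
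This factor is the same for all coordinates with $|\mathsf w_k|\le\iota/2$. When $\|\mathsf w\|\ge5$, it is the same for all coordinates.

We claim that on the coordinates this worker has not yet hit, $\mathsf w_t=\psi'_ty_{\mathsf w}$ for a scalar $\psi'_t\in(0,1]$. Suppose this holds at step $t$. If $\|\mathsf w_t\|<5$, then $\psi'_t\|y_{\mathsf w}\|\le6$ by (A3). By (A2), these coordinates are then at most $0.3\iota$. In either case they receive a common factor in (7) and contribute nothing to $S$. Pulls also preserve the claim.

By (A3), a coordinate that has been hit has size at most $1.01\iota$. Thus $S_t\le t\iota^2=\lambda ht$.

**The norm settles.** Let $g_t=(\|\mathsf w_t\|-2)_+$. By (A3), a hit raises $\|\mathsf w\|^2$ by at most $1.02\lambda h$. Whenever the norm is at least two, the decay $1-0.9h\lambda$ removes more than this. So (7) gives
$$g_{t+1}\le(1-h)g_t+G\theta_t.$$
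By (3) and (A4), $g_t\le e^{\ell-ht}+C\lambda/\ell$. From time $\ell^2$ on, we therefore have $\|\mathsf w_t\|\le3$, and the factor (7) is at least $1-1.2h\lambda$. One step then changes $S$ by at most $C(h\lambda+\theta_t)$. Together with (3), this proves part 2.

Consider a coordinate hit after time $\ell^2$. During the next $1/(10\lambda)$ units of time, the $\theta_t$ sum to at most $1/\ell$. The coordinate's size therefore stays at least $(0.99\cdot0.88-3/\ell)\iota\ge3\iota/4$, and it contributes at least $\lambda h/16$ to $S$. Counting these coordinates proves the lower bound in part 1 for $ht\ge2\ell^2$. For earlier times, $\varrho_*^2$ suffices.

**The fast variables.** By (6), the coupling forces on $u$ and $z$ have norm at most $C\varepsilon\ell\varrho_t$. Hence
$$\|u_{t+1}-u_{t+1}^\circ\|\le(1-h)\|u_t-u_t^\circ\|+Ch\varepsilon\ell+2G\theta_t,$$
$$\|z_{t+1}\|\le(1-h\tau)\|z_t\|+Ch\varepsilon\ell\varrho_t+G\theta_t.$$
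The first recursion gives the bound on $u$.

In the second, let $ht\ge\ell^5$. Contributions older than $\ell^5/2$ total at most $e^{-\ell^2/3}$. The more recent ones have $\varrho_s\le2\varrho_t$ by part 2. So
$$\|z_t\|\le e^{-\ell^2/3}+C\varepsilon\ell\varrho_t/\tau+C\lambda/\tau\le\varrho_t.$$
This proves part 3.

**The average.** Each worker finishes at a time at least $hH/4\ge\ell^2/(4\lambda)$. Part 3 then gives $|\bar X|_{\rm aux}\le11$.

Let $\phi$ be the average over workers of the final value of $\mathsf w_t-\psi'_ty_{\mathsf w}$. These $K$ vectors have disjoint supports and sup-norm at most $2\iota$. By the count above, each has norm at least $1/C$. Thus $\|\phi\|_\infty\le C\iota K^{-1/2}\|\phi\|$, which proves part 4 when $K_0$ is large. ∎

### A.5.3 Proof of Lemma 3

We compare the trajectory with its own shift by $k$ steps. In the first two parts of the proof, $s$ is any index with $hs\ge\ell^5$.

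**The slow variables barely move.** Lemma 2(2) gives $|\varrho_{s+k}^2-\varrho_s^2|\le\zeta$. Since $y_x$ may be very large, we compare $a(x_{s+k})$ with $\vartheta a(x_s)$, where $\vartheta=\psi_{s+k}/\psi_s$. We have
$$\frac{\psi_{s+1}}{\psi_s}-1=-(1-\theta_s)h\bar\mu+\theta_s\frac{1-\psi_s}{\psi_s}.$$

Suppose $p>0$, and put $g=\ell h\bar\mu/p\le1/2$. Between two pulls, $\psi$ is multiplied by at least $1-g$. Since
$$(1-\beta)(1-g)\frac\beta{\beta+g}+\beta\ge\frac\beta{\beta+g},$$
induction gives $\psi\ge\beta/(\beta+g)$ after every pull. Hence $(1-\psi_s)/\psi_s\le4g/\beta$ at all times.

With (3), this gives $|\vartheta-1|\le C\ell^7\bar\mu\le\zeta$. For $p=0$ the same bound is immediate.

By (5), $\|x'_s\|\le\delta\min\{\ell T,1/\bar\mu\}$. Using (3) again, $\|x'_{s+k}-\vartheta x'_s\|\le C\ell^7\delta$. Since $\bar\mu\gamma N^{3/2}\le\delta^2$, we conclude that
$$\|a(x_{s+k})-\vartheta a(x_s)\|\le C\ell^7\delta^2\le\zeta.$$

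**Their effect on the fast variables is small.** Fix $Y=(u,z)$, and replace $(x_s,\varrho_s)$ by $(x_{s+k},\varrho_{s+k})$. By (6), $\Psi$ changes by at most $C\zeta$. Multiplying the whole maximized expression by $\vartheta$ leaves its maximizer unchanged. Applying (2) after this rescaling gives
$$\|\text{change of }V_\pi\|\le\frac{C\zeta}{\nu\varrho_s^2}.\tag{8}$$
By (6), $\nabla_Y\mathsf F$ then changes by at most $C\zeta/(\nu\varrho_s)$.

**Contraction.** The hit indices are distinct. So there is a signed permutation of the columns that sends the noise of step $s+k$ to the noise of step $s$, for every $s$. Let $\tilde Y_s$ be the image of $Y_{s+k}$ under this permutation.

Both $\Psi$ and $\mathsf F$ are invariant when the permutation acts on $Y$. Moreover, $\tilde Y_s$ and $Y_s$ receive the same noise. For fixed $(x,w)$, a gradient step in $Y$ contracts by $1-h\tau/2$, by the proof of Lemma 1 and $h\le\ell^{-4}$. Hence $\Delta_s=\|\tilde Y_s-Y_s\|$ satisfies
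$$\Delta_{s+1}\le(1-h\tau/2)\Delta_s+\frac{Ch\zeta}{\nu\varrho_s}+CG(\theta_s+\theta_{s+k}).$$

Unroll this over the last $\ell^5$ units of time before $t$. On that interval, $\Delta_s\le C$ and $\varrho_s\ge\varrho_t/2$ by Lemma 2. Therefore
$$\Delta_t\le e^{-\ell^2/3}+\frac{C\zeta}{\tau\nu\varrho_t}+\frac{C\lambda}\tau\le\frac{C\zeta}{\tau\nu\varrho_t}.$$
Finally, (2), (6) and (8) give
$$\nu\varrho_t^2\|V_{\pi_{t+k}}-V_{\pi_t}\|\le C\zeta+C\varepsilon\varrho_t\Delta_t\le C\zeta/\nu.\qquad∎$$

### A.5.4 Proof of Lemma 4

From time $\ell^5$ on, the cutoffs are inactive by Lemma 2(3). So $\Psi=\varrho zu^\top$ and $\nabla_z\mathsf F=\tau z+\varepsilon\varrho V_\pi u$. Unrolling the recursion for $z$ and using (3),
$$z_t=-\varepsilon\sum_{1\le k\le\ell^5/h}h(1-h\tau)^{k-1}\varrho_{t-k}V_{\pi_{t-k}}u_{t-k}+O(\lambda/\tau).$$
By Lemma 3, we may replace $V_{\pi_{t-k}}$ with $V_{\pi_t}$. This gives
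$$\varepsilon\Psi_t-\nu\varrho_t^2V_{\pi_t}=-m_tV_{\pi_t}M_t+O(\zeta/\nu^2),$$
where
$$M_t=\tau I+\sum_{1\le k\le\ell^5/h}h(1-h\tau)^{k-1}\frac{\varrho_{t-k}}{\varrho_t}\,u_{t-k}u_t^\top.$$
The score of $j$ is $a_j(x_t)+\langle V_j,\varepsilon\Psi_t-\nu\varrho_t^2V_{\pi_t}\rangle$. The error in the claimed formula is therefore at most $C\ell\zeta/\nu^2=C\ell^{42}\lambda$. By (1), this is at most $\gamma/16$.

It remains to estimate $M_t$. By Lemma 2, $\varrho_{t-k}/\varrho_t=1+O(\ell^{-6})$ and $u=u^\circ+O(\ell^{-6})$. The weights in the sum total at most $1/\tau$. Replacing the ratio by $1$ and $u$ by $u^\circ$ thus costs $O(\tau)$.

Distinct hits occupy distinct columns, so
$$u^\circ_{t-k}(u^\circ_t)^\top=\Sigma_{t-k}(I-hA)^k,\qquad\Sigma_s=h\sum_{q<s}(I-hA)^q\mathbf 1\mathbf 1^\top(I-hA)^q.$$
The $(a,a')$ entry of $\Sigma_s$ is $1/(a+a')+O(h+e^{-hs})$. Summing the geometric series gives
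$$M_t=M+O(\tau),\qquad M_{aa'}=\frac1{(a+a')\,a'}\quad(a,a'\in\{1,2,3\}).$$

Direct calculation shows that
$$v_{\rm L}Mv_{\rm L}^\top=v_{\rm R}Mv_{\rm R}^\top=0,\qquad v_{\rm L}Mv_{\rm R}^\top=1,\qquad v_{\rm R}Mv_{\rm L}^\top=-1.$$
So only the lowest common ancestor of $j$ and $k$ contributes to $\langle V_j,V_kM\rangle$. Its contribution is $\operatorname{sign}(j-k)\operatorname{lev}(j,k)$. Passing from $M$ to $M_t$ costs at most $C\ell^2\tau\le1/4$. ∎

### A.5.5 Proof of Lemma 5

For $j>i$, put $d_j(t)=\delta(x'_t)_j\ge0$. By (4) and (A1), $a_j(x_t)$ is within $\gamma/16$ of $-d_j(t)-\gamma j$. By (5), $d_j(t)\le\ell T\delta^2$.

**The short case.** Here $d_{i+1}(t)\le\ell T_0\delta^2=8\gamma/\ell$, and the score of $j$ is $a_j-\gamma\pi_j/4$. So $i+1$ has a strictly larger score than every later index. No later index is active.

**The long case.** We first prove the following for $j>i$:
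$$\text{if an index above }j\text{ is active at step }t,\text{ then}\quad d_j(t)\ge\frac\gamma2+\frac{m_t}2\pi_{t,j+1}.\tag{9}$$
Let $j'>j$ be the largest active index. Its score is at least that of $j$.

Suppose $ht<3\ell^5$. By (6) and Lemma 2(1), each score differs from the corresponding $a_k(x_t)$ by at most $\varrho_t^2\le2\varrho_*^2\le\gamma/16$. Comparing the two scores gives $d_j(t)\ge3\gamma/4$. Since $m_t\le\gamma/16$, (9) follows.

Suppose $ht\ge3\ell^5$. The same comparison, using Lemma 4, gives
$$d_j(t)\ge\frac{3\gamma}4+m_t\sum_{k\le j'}\pi_{t,k}(P_{j'k}-P_{jk}).$$
There are three kinds of terms.

- If $j\le k\le j'$, then $P_{j'k}-P_{jk}\ge\operatorname{lev}(k,j')+\operatorname{lev}(j,k)-\frac12\ge\frac12$.
- If $k<j$ and $\operatorname{lev}(k,j')>\operatorname{lev}(k,j)$, the difference is again at least $\frac12$.
- If $k<j$ and the two levels are equal, then $V_j$ and $V_{j'}$ agree on every row where $V_k$ is nonzero. The difference is exactly zero.

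These cases are exhaustive because $\operatorname{lev}(k,\cdot)$ is nondecreasing to the right of $k$. This proves (9).

Let $\bar d_j=\max_td_j(t)$. By (9), $\pi_{t,j+1}\le2\bar d_j/m_t$ at every step. Insert this into (4), and use Lemma 2(1) and (5):
$$\bar d_{j+1}\le\frac{C\delta^2}{\varepsilon^2}\,\bar d_j\max_t\sum_{s<t}h\,\omega_{st}\Big(1+\frac1{\lambda(1+hs)}\Big)\le\frac{C\bar d_j}{\ell^2T}\Big(\ell T+\frac\ell\lambda\Big)\le\frac{\bar d_j}e.$$
Since $\bar d_{i+1}\le1$, we obtain $\bar d_{i+\ell}\le e^{1-\ell}$. By (1), this is less than $\gamma/2$. So (9) shows that no index above $i+\ell$ is ever active. The statement about $\bar X$ follows from (4). ∎
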